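# Weight tolerances in multiobjective linear programming with interval costs: a cube-root barrier under randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution of a multiobjective linear program with interval costs and interval weights is (IV)-efficient if, for every admissible weight vector, some admissible cost matrix makes it optimal. Testing this property is co-NP-complete. We ask whether the largest admissible width of the weight intervals can at least be estimated. Let $k$ be the number of uncertain weights. Under the randomized exponential time hypothesis, no polynomial algorithm estimates this tolerance within a factor $k^{1/3}/\log^3k$, even for a nondegenerate basic solution of a transportation problem. We also give a randomized polynomial algorithm with factor $O((\varphi k\log M)^{1/3})$, where $M$ counts variables, constraints and criteria, and $\varphi\ge1$ measures the imbalance of a constraint that limits the tolerance. The hard instances have $\varphi=1$, so the exponent $1/3$ is optimal for bounded $\varphi$. It is also the threshold for recognizing that the classical 100% rule is exact. For unrestricted instances, the optimal exponent is shown only to lie between $1/3$ and $1/2$.

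**Keywords** Multiobjective linear programming · Interval analysis · Tolerance analysis · Transportation problem · Hardness of approximation

## 1 Introduction

We study the multiobjective linear program

$$\max\ Cx\quad\text{subject to}\quad Ax\le b \tag{1}$$

with $n$ variables, $m$ constraints and $p$ criteria, together with its scalarization

$$\max\ \lambda^TCx\quad\text{subject to}\quad Ax\le b. \tag{2}$$

The costs range over an interval matrix $\boldsymbol C=[\underline C,\overline C]$. The weights range over a positive interval vector $\boldsymbol\lambda$ with midpoint $\lambda_c$ and radius $\lambda_\Delta$. All data are rational.

Hladík (2022) introduced six concepts of efficiency for this model. A feasible point $x^*$ is *(IV)-efficient* if for every $\lambda\in\boldsymbol\lambda$ there is $C\in\boldsymbol C$ such that $x^*$ is optimal to (2). He reduced the test to $2^p$ linear systems (his Proposition 5) and proved it co-NP-complete (his Proposition 7).

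These results leave room for an efficient test with a safety margin. A decision maker might be content to know the admissible width of the weight intervals within a factor of two. The known reduction does not exclude this, since it encodes the $\infty\to1$ matrix norm, which can be approximated within a constant factor (Alon and Naor 2006). We show that, under a standard hypothesis, the margin must grow almost like the cube root of the number of criteria.

### Weight tolerance

Suppose that $k\ge2$ weights have positive radius. For $z\in\mathbb R^k$, let $\lambda(z)$ arise from $\lambda_c$ by shifting the $j$th of these weights by $z_j$ times its radius. Define

$$Z:=\{z\in\mathbb R^k;\ \lambda(z)\ge0\text{ and }x^*\text{ is optimal to (2) for }\lambda(z)\text{ and some }C\in\boldsymbol C\}.$$

The *weight tolerance* of $x^*$ is

$$\sigma:=\max\{t\ge0;\ [-t,t]^k\subseteq Z\}.$$

Thus $x^*$ is (IV)-efficient if and only if $\sigma\ge1$. When discussing approximation we assume $\sigma>0$, which can be checked by linear programming. An algorithm *approximates $\sigma$ within a factor $\gamma$* if it returns $\hat\sigma$ with $\sigma\le\hat\sigma\le\gamma\sigma$.

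Let $A_P$ consist of the rows active at $x^*$. By Hladík (2022, Sect. 4.1), $z\in Z$ if and only if there is $y$ with

$$\underline C^T\lambda(z)\le A_P^Ty\le\overline C^T\lambda(z),\qquad y\ge0,\qquad\lambda(z)\ge0. \tag{3}$$

This system has at most $M:=2n+m+p$ inequalities. The polar set

$$Z^\circ:=\{a\in\mathbb R^k;\ a^Tz\le1\text{ for all }z\in Z\}$$

is a polytope. Put $f(z):=\max_{a\in Z^\circ}a^Tz$. Then $1/f(z)=\sup\{t;\ tz\in Z\}$, so one linear program evaluates $f(z)$. Moreover,

$$1/\sigma=\max_{z\in[-1,1]^k}f(z)=\max_{a\in Z^\circ}\|a\|_1. \tag{4}$$

We use two further quantities.

- Let $\tau_j:=\max\{f(e_j),f(-e_j)\}$, so that $1/\tau_j$ is the tolerance of the $j$th weight alone. The *100% rule* (Bradley et al. 1977) gives the easily computed bound $\sigma\ge\sigma_0:=1/\sum_j\tau_j$.
- Call a maximizer $a$ in (4) *critical*. The *imbalance* $\varphi$ of the instance is the infimum of $\|a\|_\infty\|a\|_1/\|a\|_2^2$ over the critical vectors. Always $1\le\varphi\le\sqrt k$. We have $\varphi=1$ whenever the nonzero entries of some critical vector have equal absolute values.

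### Results and earlier work

Table 1 summarizes the results. The first lower bound assumes the strong exponential time hypothesis (SETH). The others assume the randomized exponential time hypothesis (rETH).

**Table 1** The lower bounds hold for nondegenerate basic solutions of transportation problems. The algorithms apply to any feasible solution of (1), and those in the middle two rows are randomized.

| Task | Impossible | Possible |
|---|---|---|
| Test (IV)-efficiency | time $(2-\varepsilon)^p\cdot\mathrm{poly}$ | time $2^p\cdot\mathrm{poly}$ (Hladík 2022) |
| Approximate $\sigma$ in polynomial time, $\varphi$ bounded | factor $k^{1/3}/\log^3k$ | factor $O((k\log M)^{1/3})$ |
| Distinguish $\sigma=\sigma_0$ from $\sigma>\gamma\sigma_0$ in polynomial time | $\gamma=k^{1/3}/\log^3k$ | $\gamma=O((k\log M)^{1/3})$ |
| Approximate $\sigma$ in polynomial time, any instance | factor $k^{1/3}/\log^3k$ | factor $\sqrt k$ (known order) |

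The tolerance approach is due to Wendell (1985), and Hansen et al. (1989) applied it to weights. Hladík (2012) and Hladík and Sitarz (2013) proved intractability of exact robustness and tolerance problems for the costs.

By (4), our problem is one of maximizing the $\ell_1$-norm over a projected polytope. For bodies given by an oracle, a factor $O(\sqrt k)$ is classical (Brieden et al. 2001). The optimal randomized factor in that model is $\Theta(\sqrt{k/\log k})$ (Khot and Naor 2008), and Eisenbrand et al. (2026) extended this result from cubes to zonotopes. Oracle lower bounds do not apply to an explicit system such as (3). For explicit polytopes, the published inapproximability factors that we know of are smaller than every power of the dimension; see Bellare and Rogaway (1995) and Brieden (2002).

Our reduction uses several known ideas.

- Subexponential reductions with random bundles of clauses appear in Dinur and Manurangsi (2018).
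- Karthik et al. (2019) create gaps from communication protocols. Our protocol is the fingerprint test of Karp and Rabin (1987).
- The list decoding property of random codes is standard (Elias 1991).

The algorithm combines the slack factorization of Yannakakis (1991) with a sampled form of the level-1 inequality (O'Donnell 2014, Chap. 5).

### Roadmap

Section 2 proves the lower bounds, and Sect. 3 presents the algorithm. Section 4 contains examples. Section 5 treats (V)- and (VI)-efficiency and describes the remaining gap.

### Notation

We write $e$ for the all-ones vector, $e_j$ for the $j$th unit vector, $I_k$ for the identity matrix, and $t_+:=\max\{t,0\}$. The symbol $\log$ denotes the binary logarithm. Randomized algorithms may err with probability at most $1/3$.

## 2 Lower bounds

### 2.1 Longest paths and transportation problems

A *network* is an acyclic digraph with a source, a sink, at least one path between them, and a vector $c_{uv}\in\mathbb Q^k$ on each arc. The *vector of a path* is the sum of the vectors of its arcs. Let $F(z)$ be the maximum of $c^Tz$ over the vectors $c$ of source–sink paths.

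Series composition of networks adds these functions, and parallel composition takes their maximum. Hence every expression built from linear functions by sums and maxima is represented by a network of proportional size. We remove parallel arcs by subdividing them.

**Proposition 1** *Given a network and a rational $\Theta\ge0$, one can construct in polynomial time a transportation problem with $k+1$ criteria, interval costs, weights $\lambda(z)=(1,2e+z)$ and a nondegenerate basic solution $x^*$ such that:*

*(a) if $z\in Z$, then $F(z)\le\Theta$;*

*(b) if $\|z\|_\infty\le2$ and $F(z)\le\Theta$, then $z\in Z$.*

**Proof** Let the network have $N$ nodes, and put $\Gamma:=2N\max\|c_{uv}\|_1$. Each node $u$ gives a supplier of capacity 2 and a warehouse of capacity 1. One further warehouse $*$ has unlimited capacity. The constraints are

$$x\ge0,\qquad x_{u*}+\sum_vx_{uv}\le2,\qquad\sum_ux_{uv}\le1,$$

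where $u,v$ range over the nodes.

Let $x^*_{uu}=x^*_{u*}=1$, and let all other entries of $x^*$ vanish. Exactly $N(N+1)$ constraints are active at $x^*$. This is the number of variables, and the active constraints determine $x^*$. So $x^*$ is a nondegenerate basic solution.

The criteria are numbered $0,\dots,k$ and are maximized. For $j\ge1$, criterion $j$ has coefficient $(c_{uv})_j$ on each arc and zero elsewhere. The coefficients of criterion 0 are:

- $2\Gamma$ on the cells $(u,u)$;
- the interval $[\Gamma,2\Gamma]$ on the cells $(u,*)$;
- $2\Gamma-2e^Tc_{uv}$ on the arcs;
- $2\Gamma-\Theta$ on the cell (sink, source);
- $\Gamma$ on all remaining cells.

For distinct nodes $u,v$, write the scalarized coefficient of $(u,v)$ as $2\Gamma+g(u,v)$. The *gain* $g(u,v)$ equals $c_{uv}^Tz$ on the arcs, $-\Theta$ on (sink, source), and $-\Gamma$ otherwise.

Let $\alpha_u$ and $\beta_v$ be the dual variables of the suppliers and the warehouses. By complementary slackness, $\alpha_u$ equals the realized coefficient of $(u,*)$, and $\beta_u=2\Gamma-\alpha_u$. Therefore $x^*$ is optimal for some realization if and only if there is $\beta\in[0,\Gamma]^N$ with

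$$\beta_v-\beta_u\ge g(u,v)\qquad\text{for all }u\ne v. \tag{5}$$

Summing (5) along a source–sink path and the cell (sink, source) proves (a).

For (b), note that every gain is at most $\Gamma/N$. So a simple cycle through one of the remaining cells, which have gain $-\Gamma$, has nonpositive total gain. Every other simple cycle is a source–sink path closed by the cell (sink, source), and its gain is at most $F(z)-\Theta\le0$. Thus no cycle has positive gain. Let $\beta_v$ be the largest gain of a possibly empty walk ending at $v$. Then $\beta\in[0,\Gamma]^N$, and (5) holds. □

### 2.2 The exact test

SETH states that for every $\varepsilon>0$ there is a clause width for which satisfiability with $k$ variables cannot be decided in time $O((2-\varepsilon)^k)$; see Impagliazzo and Paturi (2001).

**Proposition 2** *Under SETH, there is no $\varepsilon>0$ for which (IV)-efficiency can be tested in time $(2-\varepsilon)^p$ times a polynomial in the input size. This holds even for nondegenerate basic solutions of transportation problems.*

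**Proof** Take a formula with $k$ variables and $\mu$ clauses. Represent a positive literal by $z_j$ and a negative one by $-z_j$. Let $F(z)$ be the sum, over the clauses, of the maximum of their literals.

At $s\in\{\pm1\}^k$ we have $F(s)=\mu$ if $s$ satisfies the formula, and $F(s)\le\mu-2$ otherwise. Apply Proposition 1 with $\Theta=\mu-1$. Since $F$ is convex, $[-1,1]^k\subseteq Z$ if and only if the formula is unsatisfiable. The instance has $p=k+1$ criteria. □

### 2.3 Approximating the tolerance

By rETH we mean that, for some $c>0$, no randomized algorithm decides 3-SAT with $\mu_0$ clauses in time $O(2^{c\mu_0})$. Counting variables instead of clauses gives an equivalent hypothesis (Impagliazzo et al. 2001).

We use the quasilinear PCP theorem (Ben-Sasson and Sudan 2008; Dinur 2007) in the following form. There are a constant $\delta>0$ and a polynomial algorithm that turns a 3-CNF formula with $\mu_0$ clauses into a 3-CNF formula $\Phi$ with $\mu\le\mu_0(\log\mu_0)^{O(1)}$ clauses. If the original formula is satisfiable, then so is $\Phi$. Otherwise, every assignment violates at least $\delta\mu$ clauses of $\Phi$.

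**Proposition 3** *Assume rETH, and put $\gamma:=k^{1/3}/\log^3k$. For all sufficiently large $k$ taken together, no randomized polynomial algorithm approximates $\sigma$ within the factor $\gamma$, and none distinguishes $\sigma=\sigma_0$ from $\sigma>\gamma\sigma_0$. Both statements hold for nondegenerate basic solutions of transportation problems with*

$$p=k+1,\qquad\varphi=1,\qquad\log M=O(\log^5k).$$

**Proof** Let $\Phi$ be as above. We may assume that $\mu$ is large, and the hidden constants may depend on $\delta$. Put

$$\ell:=\lceil\mu^{1/6}\rceil,\qquad r:=\ell^2,\qquad Q:=2^\ell,\qquad k:=Q^3.$$

We split $z\in\mathbb R^k$ into $Q$ blocks $z^1,\dots,z^Q$ of length $Q^2$. Each block will encode a partial assignment of $\Phi$. The network will reward many blocks at once only if their partial assignments agree.

*Step 1: Bundles.* Divide the clauses into $r$ groups of at most $\ell^4$ clauses each. We have $\mu\ge\ell^6/2$. Hence, if $\Phi$ is unsatisfiable, every assignment violates a clause in at least $\delta r/2$ groups.

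For $i=1,\dots,Q$, form a *bundle* $S_i$ by drawing $h:=\lceil2\ell/\delta\rceil$ groups uniformly and independently. A *label* of bundle $i$ is an assignment to the variables occurring in $S_i$ that satisfies all clauses of $S_i$. A bundle has at most $2^\nu$ labels, where $\nu:=3h\ell^4=O(\ell^5)$.

With probability $1-o(1)$ the following holds.

> **(A)** Every set of at most $(1-\delta/2)r$ groups contains fewer than $2r$ of the bundles.

Indeed, a fixed set of this size contains $S_i$ with probability at most $\exp(-\delta h/2)\le1/Q$. If $X$ counts the bundles that it contains, then $\mathbb E\,2^X\le(1+1/Q)^Q<3$. So $X\ge2r$ has probability less than $3\cdot2^{-2r}$, and there are at most $2^r$ sets.

*Step 2: Codewords.* To each label $v$ of bundle $i$, assign an independent uniform vector $w_{i,v}\in\{\pm1\}^{Q^2}$. Put $\eta:=\sqrt{2(\nu+2)}=O(\ell^{5/2})$. With probability $1-o(1)$ the following holds.

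> **(B)** For every $i$ and every $s\in\{\pm1\}^{Q^2}$, fewer than $Q^2$ labels $v$ of bundle $i$ satisfy $w_{i,v}^Ts>\eta Q$.

By Hoeffding's inequality, a given label satisfies this inequality with probability at most $\exp(-\eta^2/2)\le2^{-\nu-2}$. A union bound over $i$, $s$ and the sets of $Q^2$ labels bounds the failure probability by

$$Q\cdot2^{Q^2}\cdot2^{\nu Q^2}\cdot2^{-(\nu+2)Q^2}=Q\,2^{-Q^2}.$$

*Step 3: The network.* For groups $g,g'$, not necessarily distinct, let $Y_{gg'}=Y_{g'g}$ be the set of variables occurring in both. Using a fixed order of the variables, we read an assignment to $Y_{gg'}$ as an integer in $[0,2^{3\ell^4})$.

Let $\mathcal P$ consist of the first $R:=3\ell^8k^2Q$ primes. A *table* for $q\in\mathcal P$ is a symmetric $r\times r$ matrix $T$ of residues modulo $q$. A label $v$ of bundle $i$ *fits* $(q,T)$ if

$$v|_{Y_{gg'}}\equiv T_{gg'}\pmod q\qquad\text{for all }g\in S_i\text{ and all groups }g'.$$

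Put $\vartheta:=\ell^3Q^2$, and define

$$F_0(z):=\sum_{q\in\mathcal P}\ \max_T\ \sum_{i=1}^Q\ \max\Big(\{0\}\cup\{w_{i,v}^Tz^i;\ v\text{ fits }(q,T)\}\Big),$$

$$F(z):=\max\Big\{F_0(z),\ \frac{R\vartheta}{k}\,e^Tz\Big\}.$$

The second term serves only to ensure $\varphi=1$ in the unsatisfiable case. Apply Proposition 1 to $F$ with $\Theta=R$.

Every prime in $\mathcal P$ is at most $R^2=2^{O(\ell)}$, so each has $2^{O(\ell r^2)}=2^{O(\ell^5)}$ tables. The whole instance is therefore built in time $2^{O(\ell^5)}$. In particular, $\log M=O(\log^5k)$.

For large $\ell$ we have $\vartheta\le k$, and hence $F(z)\le R\|z\|_1$. Proposition 1(b) gives $\tau_j\le1$. Nonnegativity of the weights gives $\tau_j\ge1/2$. Consequently,

$$1/k\le\sigma_0\le2/k. \tag{6}$$

*Step 4: The satisfiable case.* A satisfying assignment induces a label $v_i$ of every bundle. For every prime $q$, it also induces a table that all these labels fit.

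Let $s^*\in\{\pm1\}^k$ have the blocks $w_{i,v_i}$. The corresponding path in the network has vector $Rs^*$, so $s^*\in Z^\circ$ by Proposition 1(a). Now (4) gives $\sigma\le1/k$, and by (6),

$$\sigma=\sigma_0=1/k.$$

The vector $s^*$ is critical, so $\varphi=1$.

*Step 5: The unsatisfiable case.* Assume (A) and (B), and fix $s\in\{\pm1\}^k$. Call a label $v$ of bundle $i$ *listed* if $w_{i,v}^Ts^i>\eta Q$. By (B), there are fewer than $Q^3=k$ listed labels in total.

Call a prime $q$ *bad* if two listed labels are both defined on some $Y_{gg'}$ and their restrictions to it are distinct but congruent modulo $q$. There are at most $k^2r^2$ differences to consider. Each has at most $3\ell^4$ prime divisors. So at most $3\ell^8k^2=R/Q$ primes are bad.

Let $q$ be a prime that is not bad, and let $T$ be a table for $q$. We claim that fewer than $2r$ bundles have a listed label fitting $(q,T)$.

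Choose one such label from each of these bundles. Suppose that a variable occurs in two of them, say in the groups $g\in S_i$ and $g'\in S_{i'}$. Both chosen labels are congruent to $T_{gg'}=T_{g'g}$ on $Y_{gg'}$. Since $q$ is not bad, they coincide on $Y_{gg'}$, and in particular on that variable.

Thus the chosen labels extend to a single assignment, which satisfies all groups in the union of their bundles. This union has at most $(1-\delta/2)r$ groups, and the claim follows from (A).

A bundle with a listed fitting label contributes at most $Q^2$ to the inner sum in $F_0(s)$. Any other bundle contributes at most $\eta Q$. So a prime that is not bad contributes at most $(2r+\eta)Q^2$, while a bad prime contributes at most $Q^3$. For large $\ell$ we obtain

$$F_0(s)\le R(2r+\eta+1)Q^2\le R\vartheta.$$

Hence $F(s)\le R\vartheta$ for all sign vectors $s$. By convexity and Proposition 1(b), $\sigma\ge1/\vartheta$.

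On the other hand, $(\vartheta/k)e\in Z^\circ$ by Proposition 1(a), and this vector has $\ell_1$-norm $\vartheta$. It is therefore critical, and $\varphi=1$. Since $\log k=3\ell$,

$$\sigma=\frac1\vartheta=\frac{27\gamma}{k}>\gamma\sigma_0,$$

where the last inequality uses (6).

*Step 6: Conclusion.* With probability $1-o(1)$ the instance has all the stated properties. An algorithm of either kind then tells Step 4 from Step 5. After repetition to reduce the error, it decides the original formula in randomized time

$$2^{O(\ell^5)}=2^{O(\mu^{5/6})}=2^{o(\mu_0)}.$$

This contradicts rETH. □

In the terms of the original test, one cannot distinguish a solution that fails to be (IV)-efficient from one that remains (IV)-efficient after all weight radii are multiplied by $k^{1/3}/\log^3k$. To see this, rescale the radii in the construction by $2/k$.

## 3 A matching algorithm for balanced instances

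The algorithm first solves (3) in directions of sampled vertices of the weight box. It then uses the slacks of these solutions to choose further directions.

Write (3) as $Gz+Hy\le g$. We may assume that there are exactly $M$ inequalities, and we note that $k\le M$. Put

$$\zeta:=\frac1{2Mk},\qquad\eta:=\sqrt{2\ln(3/\zeta)},\qquad\Lambda:=(\eta+1)^2+1=O(\log M).$$

### 3.1 The sample

Let $K$ be a power of two with $k\le K<2k$. Let $h_1,\dots,h_K\in\{\pm1\}^k$ be the rows of the first $k$ columns of a Hadamard matrix of order $K$. Draw $J:=100k/\zeta^3$ independent uniform vectors $\varepsilon^1,\dots,\varepsilon^J\in\{\pm1\}^k$.

Let $S$ be the multiset of all vectors $\pm\operatorname{diag}(\varepsilon^i)h_t$, and let $\mathbb E_S$ denote the average over $S$. Whatever is drawn,

$$\mathbb E_S\,s=0,\qquad\mathbb E_S\,ss^T=I_k. \tag{7}$$

**Proposition 4** *With probability at least $0.9$,*

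$$\mathbb E_S\,(w^Ts-\eta)_+\le\zeta\qquad\text{for all }w\text{ with }\|w\|_2=1. \tag{8}$$

**Proof** Let $\psi_w(\varepsilon)$ be the average of $(w^Ts-\eta)_+$ over the $2K$ vectors $s=\pm\operatorname{diag}(\varepsilon)h_t$. These vectors also satisfy (7). By the Cauchy–Schwarz inequality, $\psi_w(\varepsilon)\in[0,1]$ for unit $w$, and $\psi_w(\varepsilon)$ is 1-Lipschitz in $w$.

For uniform $\varepsilon$, each of the $2K$ vectors is uniform in $\{\pm1\}^k$. Hoeffding's inequality gives

$$\mathbb E\,\psi_w(\varepsilon)\le\int_\eta^\infty\exp(-t^2/2)\,dt\le\exp(-\eta^2/2)=\zeta/3.$$

Take a $(\zeta/3)$-net of the unit sphere with at most $(7/\zeta)^k$ points. At a given net point, the mean of the $J$ values $\psi_w(\varepsilon^i)$ exceeds $2\zeta/3$ with probability at most $\exp(-2J\zeta^2/9)\le\exp(-22k/\zeta)$. Since $(7/\zeta)^k\le\exp(7k/\zeta)$, the probability that this happens at any net point is less than $0.1$. The Lipschitz property now gives (8). □

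### 3.2 The method

The method takes a positive rational vector $\omega\in\mathbb Q^k$ as a parameter.

1. Compute $V_0:=\max_{s\in S}f(s)$, and put $\rho:=1/V_0$.
2. For each $s\in S$ we have $\rho s\in Z$. Find $y(s)$ such that the slack vector $r(s):=g-\rho Gs-Hy(s)$ is nonnegative.
3. For each inequality $i$ with $\bar r_i:=\mathbb E_S\,r_i(s)>0$, compute
$$d^i:=\frac{\mathbb E_S\,[r_i(s)\,s]}{\bar r_i},\qquad v^i:=-\operatorname{diag}(\omega)\,d^i.$$
4. For each such $i$ and each $t>0$, form the *test vector* whose $j$th entry is $\operatorname{sgn}v^i_j$ if $|v^i_j|\ge t$, and $0$ otherwise. Each $i$ gives at most $k$ distinct nonzero test vectors.
5. Let $V$ be the maximum of $f$ over $S$ and the test vectors. Return $\hat\sigma:=1/V$.

We have $V_0>0$, because $S=-S$ and the weights must stay nonnegative. The method solves polynomially many linear programs of polynomial size. All examined vectors lie in $[-1,1]^k$, so $\hat\sigma\ge\sigma$ by (4).

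**Proposition 5** *If (8) holds, then every $a\in Z^\circ$ satisfies*

$$\Big(\sum_j\omega_ja_j^2\Big)^2\le V^3\Lambda\,\max_j\omega_j^2|a_j|. \tag{9}$$

**Proof** The inequality $a^Tz\le1$ is implied by the feasible system $Gz+Hy\le g$. By the affine Farkas lemma (Schrijver 1998), there is $u\ge0$ with $u^TG=a^T$, $u^TH=0$ and $u^Tg\le1$. Hence

$$u^Tr(s)=u^Tg-\rho\,a^Ts\qquad\text{for all }s\in S. \tag{10}$$

Put $\theta_i:=u_i\bar r_i$. Indices with $\bar r_i=0$ contribute nothing to (10), and we omit them. Average (10) over $S$, first as it stands and then multiplied by $s$. By (7),

$$\sum_i\theta_i\le1,\qquad\sum_i\theta_id^i=-\rho a. \tag{11}$$

We next show that the vectors $d^i$ are short on average. Since $\pm\rho s\in Z$, we have $\rho|a^Ts|\le1$. So (10) gives $0\le u_ir_i(s)\le2$. For a unit vector $w$, it follows from (8) that

$$\theta_i\,w^Td^i=\mathbb E_S\,[u_ir_i(s)\,w^Ts]\le\theta_i\eta+2\,\mathbb E_S\,(w^Ts-\eta)_+\le\theta_i\eta+2\zeta.$$

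Thus $\|d^i\|_2\le\eta+1$ whenever $\theta_i\ge2\zeta$. For the other indices we use $d^i\in[-1,1]^k$. Altogether,

$$\sum_i\theta_i\|d^i\|_2^2\le(\eta+1)^2+2\zeta Mk=\Lambda. \tag{12}$$

Let $B:=\max_j\omega_j^2|a_j|$, and fix $t>0$. Let $\tilde v^i$ arise from $v^i$ by truncating its entries to $[-t,t]$. This vector is the integral of the test vectors of $i$ over the thresholds in $(0,t]$. Therefore $a^T\tilde v^i\le tV$.

For the remainder, the inequality $(|\xi|-t)_+\le\xi^2/(4t)$ yields

$$a^T(v^i-\tilde v^i)\le\sum_j|a_j|\frac{\omega_j^2(d^i_j)^2}{4t}\le\frac{B\|d^i\|_2^2}{4t}.$$

Combining these estimates with (11) and (12), we get

$$\rho\sum_j\omega_ja_j^2=\sum_i\theta_i\,a^Tv^i\le tV+\frac{B\Lambda}{4t}.$$

The infimum of the right-hand side over $t>0$ is $\sqrt{VB\Lambda}$. Since $\rho\ge1/V$, inequality (9) follows. □

### 3.3 Guarantees

**Proposition 6** *A randomized polynomial algorithm computes, for every instance with $\sigma>0$, a number $\hat\sigma$ with $\sigma\le\hat\sigma\le\sqrt k\,\sigma$. With probability at least $0.9$, it also satisfies*

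$$\frac{\hat\sigma}{\sigma}\le\Big(\Lambda k\,\min\Big\{\varphi,\ \frac{4\sigma}{\sigma_0}\Big\}\Big)^{1/3},\qquad\Lambda=O(\log M).$$

**Proof** Run the method twice with the same sample, and keep the smaller output. In the first run take $\omega=e$. In the second, take powers of two $\omega_j$ with $1\le\omega_j^2\tau_j\le4$. Let $V:=1/\hat\sigma$. Assuming (8), inequality (9) holds with this $V$ for both choices of $\omega$.

Let $a$ be critical, so that $\hat\sigma/\sigma=\|a\|_1/V$. By (7) and $S=-S$,

$$V\ge\max_{s\in S}|a^Ts|\ge\|a\|_2\ge\|a\|_1/\sqrt k.$$

This proves the first claim, which does not need (8).

For $\omega=e$, inequality (9) gives

$$\Big(\frac{\|a\|_1}{V}\Big)^3\le\Lambda\cdot\frac{\|a\|_\infty\|a\|_1}{\|a\|_2^2}\cdot\frac{\|a\|_1^2}{\|a\|_2^2}\le\Lambda k\cdot\frac{\|a\|_\infty\|a\|_1}{\|a\|_2^2}.$$

Taking the infimum over the critical vectors yields the bound with $\varphi$.

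For the second choice of $\omega$, we have $|a_j|\le\tau_j$, so the maximum in (9) is at most 4. Also,

$$\sum_j1/\omega_j\le\sum_j\sqrt{\tau_j}\le\sqrt{k/\sigma_0}.$$

By the Cauchy–Schwarz inequality and (9),

$$\|a\|_1^4\le\Big(\sum_j\omega_ja_j^2\Big)^2\Big(\sum_j1/\omega_j\Big)^2\le\frac{4V^3\Lambda k}{\sigma_0}.$$

Dividing by $V^3\|a\|_1=V^3/\sigma$ completes the proof. □

**Corollary 7** *Assume rETH, and consider the instances with $\log M\le(\log k)^{c}$ for a fixed $c>5$. Up to factors polylogarithmic in $k$, the value $k^{1/3}$ is both:*

*(a) the best factor within which $\sigma$ can be approximated in randomized polynomial time when $\varphi$ is bounded;*

*(b) the smallest $\gamma$ for which $\sigma=\sigma_0$ can be distinguished from $\sigma>\gamma\sigma_0$ in randomized polynomial time.*

**Proof** The lower bounds are Proposition 3, and the upper bound in (a) is Proposition 6. For (b), put $\gamma:=(4\Lambda k)^{1/3}$. If $\sigma=\sigma_0$, then $\hat\sigma\le\gamma\sigma_0$ with probability at least $0.9$. If $\sigma>\gamma\sigma_0$, then always $\hat\sigma\ge\sigma>\gamma\sigma_0$. □

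## 4 Examples

**Example 1** Take the data of Example 2 in Hladík (2022):

$$\boldsymbol C=\begin{pmatrix}[5,6]&[-1,0]\\ [0,1]&[7,8]\end{pmatrix},\qquad\boldsymbol\lambda=([1,2],[1,2])^T.$$

The normal cone at $x^*=(5,5)^T$ is given by $0\le c_1\le c_2$. So $x^*$ is optimal for $\lambda\ge0$ and some $C\in\boldsymbol C$ exactly when $5\lambda_1\le8\lambda_2$. Hence

$$Z=\{z\ge-3e;\ 5z_1-8z_2\le9\}.$$

The critical vector is $(5/9,-8/9)^T$. We get $\sigma=\sigma_0=9/13$ and $\varphi=104/89$. The solution is not (IV)-efficient, and it becomes so once the weight radii shrink to $9/13$ of their values.

**Example 2** This example shows what the slacks add to sampling. Let $\bar s\in\{\pm1\}^k$, and suppose that $Z$ is described by the $k+1$ inequalities $z\ge-2e$ and $\bar s^Tz\le1$. Then $\sigma=1/k$.

The sample has polynomially many elements, each uniformly distributed. With high probability $V_0=O(\sqrt{k\log k})$, so Step 1 alone overestimates $\sigma$ by a factor $\Omega(\sqrt{k/\log k})$.

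The slack of the last inequality is $1-\rho\,\bar s^Ts$. By (7), Step 3 produces $d=-\rho\bar s$. Thus $\bar s$ is a test vector, and the method returns $\sigma$ exactly.

## 5 Extensions

### 5.1 (V)- and (VI)-efficiency

A point is (V)-efficient if one matrix $C\in\boldsymbol C$ makes it optimal for all $\lambda\in\boldsymbol\lambda$. It is (VI)-efficient if every $C\in\boldsymbol C$ does. Both properties can be tested in polynomial time at nondegenerate basic solutions (Hladík 2022, Propositions 8 and 9). At degenerate solutions they inherit our lower bounds.

**Corollary 8** *For degenerate basic solutions, the lower bounds of Propositions 2 and 3 hold, under the same hypotheses, for (V)- and (VI)-efficiency and their weight tolerances. This is true even for assignment problems with exact costs.*

**Proof** In the construction of Proposition 1, delete the warehouse $*$ and give every supplier capacity 1. The costs are now exact, so (IV)-, (V)- and (VI)-efficiency coincide.

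By duality, the identity assignment is optimal if and only if (5) has a solution $\beta\in[0,2\Gamma]^N$. The proofs of (a) and (b) in Proposition 1 apply unchanged. Apart from nondegeneracy, the reductions use nothing else about the instance. □

### 5.2 Unbalanced instances

For unrestricted instances, Propositions 3 and 6 place the optimal exponent between $1/3$ and $1/2$ under rETH. We have not determined it.

Proposition 6 improves on the exponent $1/2$ whenever $\varphi\le k^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$ and $\log M=k^{o(1)}$. For such sizes, a lower bound with exponent $1/2$ would therefore need critical vectors of nearly maximal imbalance. A typical vector of this kind is $a_j=j^{-1/2}$.

## 6 Conclusion

We examined how far the known test for (IV)-efficiency can be improved. Under SETH, the base 2 in its $2^p$ running time is optimal. Under rETH, a polynomial test needs a safety margin of order $k^{1/3}$ up to logarithmic factors, already for nondegenerate solutions of transportation problems. Up to logarithmic factors, this margin is attained when the imbalance is bounded, and it is the threshold for recognizing that the 100% rule is exact. Whether it can be attained on all instances remains open.
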